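\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\by}{\bm{y}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}

\title{The kernel that a stable Bayesian recurrent network\\ learns at logarithmic delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At infinite width, a recurrent network that is read out at a single time makes the same Bayesian predictions as a deep network with independent layers. We determine how far this equivalence extends when the number of steps $A$ grows with the width $n$, and we solve the recurrent network beyond that point. We consider networks without biases, with gain $g<1$ and an odd activation function such as $\tanh$. They interpolate a fixed number of noise-free labels, and the inputs occupy a fixed number of initial steps. The results hold for almost every label vector, provided the limiting Gram matrices are invertible. For $A\sim\kappa\ln n$ the rescaled priors of the two architectures have the same Gaussian limit for every $\kappa$, and the predictions agree if $\kappa<1/\ln g^{-2}$. For larger $\kappa$ we prove that the posterior of the recurrent network forms a slow mode with decay factor $e^{-1/2\kappa}$. Its prediction converges to interpolation with one of two explicit kernels, selected by the labels. These kernels are generating functions of the mean-field covariances across time, which do not enter the Gaussian process prediction. We also compute the evidence. Two examples with a single training point show that the predictions of the architectures then differ at order one. The first shows that the constant $1/\ln g^{-2}$ cannot be improved.
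\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks require a network to respond to an input long after it was presented. In a stable recurrent network the trace of the input decays exponentially, which is a classical obstacle to learning \cite{Bengio94}. A theory of learning should say how the weights change to bridge the delay, and what the network then predicts on new inputs.

Bayesian inference in wide networks is a natural setting for this question. At fixed depth and infinite width $n$, the prior of a deep neural network (DNN) is a Gaussian process \cite{Neal96,Lee18}, and the same is true for a recurrent neural network (RNN) \cite{Yang19}. Segadlo et al.\ \cite{Segadlo22} treated both architectures in one mean-field theory. They found that weight sharing changes the covariances between different times, while the equal-time covariances obey a closed recursion that is common to both. With a readout at a single time, the two architectures therefore make identical predictions. They also computed fluctuations of order $1/n$. In the stable regime these are transmitted by a response function that decays on a time scale $\tau$, so they do not accumulate with depth.

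It is then natural to ask how long the sequence may be. Quantitative limit theorems for shared weights keep the number of steps $A$ fixed \cite{Agazzi26}. For linear recurrences with complex Gaussian weights, the mean signal energy under the prior follows the infinite-width theory as long as $A=o(\sqrt n)$ \cite{Seleznova26}. These results concern typical weights. A network that answers with an output of order one after a long delay is atypical, so they do not determine the posterior.

The closest work on the posterior is that of Bauer et al.\ \cite{Bauer26}. They derive self-consistent equations for RNNs and DNNs with a fixed number of steps in the maximal-update scaling. Above a critical signal strength they find a temporally coherent phase of the RNN, accompanied by an outlier eigenvalue. They analyze this transition for linear units. The idea that an outlier separates the architectures is theirs, and their signal strength, evaluated with the standard readout variance, already suggests the scale $A\approx\tau\ln n$. Diaz-Ortiz et al.\ \cite{Diaz26} treat extensively many training sequences of fixed length, exactly for linear units and by a Gaussian equivalence for nonlinear ones. Low-rank changes of the weights are also known from gradient descent \cite{Schuessler20}. For feedforward networks, feature learning has been described by large deviations \cite{Fischer24,Bassetti24,Papa26}, and growing depth has been treated for linear and weakly nonlinear units \cite{Hanin23,Hanin26}. We are not aware of a rigorous closed formula for the predictor of a nonlinear Bayesian RNN outside the Gaussian process regime.

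Here we prove such a formula. We use the standard Gaussian prior and the noise-free conditioning of ref.~\cite{Segadlo22}, with no biases, a gain $g<1$ and an odd activation function such as $\tanh$. The data are fixed and nondegenerate, and the inputs are confined to the first few steps. In this setting $\tau=1/\ln g^{-2}$. For $A\sim\kappa\ln n$ with $\kappa>\tau$, and for almost every label vector, the recurrent weights acquire a mode that is multiplied in each step by $\rho=\pm e^{-1/2\kappa}$. The prediction converges to interpolation with the kernel
\[
K^{\rho}_{\alpha\alpha'}=\sum_{a,b\ge0}\rho^{-a-b}\,\Gamma^{(a)}_\alpha\,\Gamma^{(b)}_{\alpha'}\,\Phi^{(a,b)}_{\alpha\alpha'} .
\]
In this expression $\Phi^{(a,b)}$ is the mean-field covariance of the activations at times $a$ and $b$ in the \emph{untrained} network, and $\Gamma$ is a product of mean slopes. No self-consistency equation has to be solved. The covariances across time, which a single readout cannot detect at fixed depth, thus enter the prediction at leading order. For $\kappa<\tau$ both architectures still follow the Gaussian process, and an example with one training point shows that this range is optimal.

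\section{Theoretical background}

\subsection{Network architectures and parameter priors}

Both architectures map a sequence $x^{(a)}\in\R^{\nin}$ to an output $y\in\R$ by
\begin{equation}\label{eq:model}
h^{(a)}=W^{(a)}\phi^{(a-1)}+U^{(a)}x^{(a)},\qquad \phi^{(a)}=\phi(h^{(a)}),\qquad y=n^{-1/2}\,v^{\T}\phi^{(A)},
\end{equation}
where $0\le a\le A$, $h^{(a)}\in\R^n$ and $\phi^{(-1)}=0$. The entries of $W^{(a)}$ are independent $\N(0,g^2/n)$ variables, and those of $U^{(a)}$ and $v$ are independent $\N(0,1)$ variables. The variance of the input weights has been absorbed into the inputs. In the DNN the matrices of different layers are independent. In the RNN, $W^{(a)}\equiv W$ and $U^{(a)}\equiv U$. We write $W=gG$.

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The function $\phi$ is real analytic, odd, nondecreasing and concave on $[0,\infty)$, with $\phi'(0)=1$ and $\phi''$ bounded. Examples are $\tanh z$, $\operatorname{erf}(\sqrt\pi z/2)$ and $z$.
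\item[(A2)] The gain satisfies $0<g<1$.
\item[(A3)] There are $P$ training sequences and one test sequence, indexed by $\alpha\in\{1,\dots,P,*\}$. They do not depend on $n$, and they vanish after a fixed time $a_0$.
\item[(A4)] As $n\to\infty$, $A/\ln n\to\kappa\in(0,\infty)$.
\end{itemize}
By (A1), $0\le\phi'\le1$. The remainder $\psi(z)=\phi(z)-z$ is $1$-Lipschitz and satisfies $|\psi(z)|\le Cz^2$. The ratio $\varsigma(z)=\phi(z)/z\in[0,1]$ is nonincreasing in $|z|$. We put
\begin{equation}
\tau=\frac{1}{\ln g^{-2}},\qquad r=e^{-1/(2\kappa)}<1 .
\end{equation}
Here $\tau$ is the depth scale on which perturbations of the variance decay \cite{Schoenholz17,Segadlo22}. The condition $\kappa>\tau$ is equivalent to $r>g$.

\subsection{Mean-field covariances}

The mean-field theory of the RNN \cite{Yang19,Segadlo22} consists of centered Gaussian variables $\zeta^{(a)}_\alpha$ with
\begin{equation}\label{eq:mft}
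\E\,\zeta^{(a)}_\alpha\zeta^{(b)}_{\alpha'}=x^{(a)}_\alpha\cdot x^{(b)}_{\alpha'}+g^2\,\Phi^{(a-1,b-1)}_{\alpha\alpha'},\qquad
\Phi^{(a,b)}_{\alpha\alpha'}=\E\,\phi(\zeta^{(a)}_\alpha)\phi(\zeta^{(b)}_{\alpha'}),
\end{equation}
where $\Phi^{(a,b)}=0$ if an index equals $-1$. The equations with $a=b$ are closed and also describe the DNN. The standard deviation of $\zeta^{(a)}_\alpha$ is $O(g^a)$. By the bound on $\psi$, the matrix $g^{-2a}\Phi^{(a,a)}$ changes by $O(g^a)$ in step $a$. Hence the Gaussian process kernel has a rescaled limit
\begin{equation}
K^{\GP}=\lim_{a\to\infty}g^{-2a}\Phi^{(a,a)} .
\end{equation}
A subscript $D$ denotes the training indices. Our last standing assumption is:
\begin{itemize}
\item[(A5)] The matrix $K^{\GP}_{DD}$ is invertible.
\end{itemize}

\subsection{Bayesian supervised learning}

On $\R^n$ we use the normalized inner product $\langle f,f'\rangle=n^{-1}\sum_if_if'_i$, its norm $\|\cdot\|$, and $\|f\|_4^4=n^{-1}\sum_if_i^4$. Unit vectors in $\R^n$ refer to this norm. Other Euclidean norms are written $|\cdot|$.

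Given the hidden weights $W^{(a)},U^{(a)}$, the outputs are Gaussian with covariance $\hat K_{\alpha\alpha'}=\langle\phi^{(A)}_\alpha,\phi^{(A)}_{\alpha'}\rangle$. We show in Section~\ref{sec:aux} that $\hat K_{DD}$ is almost surely invertible for large $n$. The evidence of the labels $\by\in\R^P$ and the corresponding action per neuron are
\begin{equation}
p(\by)=\E\,\N(\by;0,\hat K_{DD}),\qquad \mathcal S(\by)=-n^{-1}\ln p(\by).
\end{equation}
The posterior of the hidden weights has density $\N(\by;0,\hat K_{DD})/p(\by)$ with respect to their prior. Given these weights and the labels, the readout has a mean $\bar v$ with
\begin{equation}\label{eq:readout}
\|\bar v\|^2=R:=n^{-1}\by^{\T}\hat K_{DD}^{-1}\by,\qquad \bar y_\alpha:=\sqrt n\,\langle\bar v,\phi^{(A)}_\alpha\rangle .
\end{equation}
On the training set $\bar y_\alpha=y_\alpha$. The test output $y_*$ is conditionally Gaussian with mean $\bar y_*=\hat K_{*D}\hat K_{DD}^{-1}\by$ and variance at most $\hat K_{**}$.

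\section{Posterior of the RNN at long delays}

\subsection{Learned kernel}

Define the products of mean slopes and, for real $\rho$ with $|\rho|>g$, the kernel
\begin{equation}\label{eq:kernel}
\Gamma^{(a)}_\alpha=\prod_{b>a}\E\,\phi'(\zeta^{(b)}_\alpha),\qquad
K^{\rho}_{\alpha\alpha'}=\sum_{a,b\ge0}\rho^{-a-b}\,\Gamma^{(a)}_\alpha\Gamma^{(b)}_{\alpha'}\Phi^{(a,b)}_{\alpha\alpha'} .
\end{equation}
The factors are positive and equal to $1-O(g^b)$, so $0<\Gamma^{(a)}_\alpha\le1$. The series converges absolutely. For $\kappa>\tau$ we further put
\begin{equation}
I(s)=\frac{s^2-1}{2}-\ln s,\qquad \lambda_n=\frac1g\Big(\frac{A}{\sqrt n}\Big)^{1/A}\longrightarrow\frac rg,\qquad \beta=\frac{r^2}{g^2}-1>0 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A5) and $\kappa>\tau$, and let $K^{r}_{DD}$ and $K^{-r}_{DD}$ be invertible. For $\sigma=\pm1$ put
\[
Q_\sigma=\by^{\T}(K^{\sigma r}_{DD})^{-1}\by,\qquad \mu_\sigma=K^{\sigma r}_{*D}(K^{\sigma r}_{DD})^{-1}\by,\qquad Q=\min(Q_{+},Q_{-}).
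\]
For Lebesgue-almost every $\by$ the RNN has the following properties. There are a sign $\sigma$ with $Q_\sigma=Q$ and a unit vector $w$, both depending on the hidden weights, such that
\begin{equation}\label{eq:mainlimit}
y_*-\mu_\sigma\longrightarrow0,\qquad \|Ww-\sigma r\,w\|\longrightarrow0
\end{equation}
in posterior probability. Moreover,
\begin{equation}\label{eq:evidence}
\mathcal S(\by)=I(\lambda_n)+\frac{\mathcal V(\by)+o(1)}{A},\qquad \mathcal V(\by)=\beta\Big(1+\ln\frac{\sqrt Q}{\beta}\Big).
\end{equation}
\end{theorem}

The two terms of \eqref{eq:evidence} describe different parts of the network. Creating the slow mode has a cost of order $n$, which does not depend on the data. Coupling it to the inputs and to the readout costs only of order $n/A$. The couplings are therefore weak, and the early dynamics remains that of the untrained network. Since the prediction is decided by the smaller term, the proof needs upper and lower bounds that match to accuracy $o(n/A)$.

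We write $\epsilon=A^{-1/2}$. The symbol $\tO$ hides a power of $\ln A$, and $C$ denotes constants independent of $n$. Error terms of vectors in $\R^n$ are measured in $\|\cdot\|$. Deterministic statements are made for arbitrary sequences of weights that satisfy their hypotheses, so their error terms are uniform.

\subsection{Auxiliary Gaussian matrix}\label{sec:aux}

The trajectories probe the weights in only $O(\ln n)$ directions. We isolate these by the usual Gaussian conditioning argument \cite{Bolthausen14,Yang19}. Order the vectors $\phi^{(a)}_\alpha$, $0\le a\le A$, by time and orthonormalize them. Whenever a vector lies in the span of its predecessors, add a new orthogonal unit vector by a fixed rule. This gives a basis $e_1,e_2,\dots$ of a space $V$ of dimension $(P+1)(A+1)$. Each $e_k$ is a function of $U,Ge_1,\dots,Ge_{k-1}$ and is orthogonal to its predecessors. Hence
\begin{equation}
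Z=[\,U,Ge_1,Ge_2,\dots]
\end{equation}
is an $n\times M$ matrix of independent $\N(0,1)$ entries, with $M=O(\ln n)$. We identify $\R^M$ with $\R^{\nin}\oplus V$. Then $h^{(a)}_\alpha=Zb^{(a)}_\alpha$ with $b^{(a)}_\alpha=(x^{(a)}_\alpha,g\phi^{(a-1)}_\alpha)$. For the DNN we carry out the same construction in each layer and concatenate the resulting blocks.

We call a matrix $\Theta$ with $n$ rows \emph{typical} if it has the following two properties. First, its rows have Euclidean norm at most $\ln n$. Second, with $\zeta$ a standard Gaussian vector,
\begin{equation}\label{eq:typical}
\Big|\frac1n\sum_iF\big((\Theta e)_i,(\Theta e')_i\big)-\E F(\zeta\cdot e,\zeta\cdot e')\Big|\le n^{-1/3}
\end{equation}
for all unit vectors $e,e'$, all $S,S'\in(0,\ln n]$, and each of the functions
\[
F(z,z')=z^4,\qquad z^2\phi'(Sz'),\qquad \frac{\phi(Sz)\,\phi(S'z')}{SS'} .
\]
The limits $S,S'\to0$ show that either $\phi$ may be replaced by the identity. The restriction of a typical matrix to a subspace is typical. We write $\dist(Z)$ for the distance from $Z$ to the typical matrices in the norm $(n^{-1}\sum_{ij}Z_{ij}^2)^{1/2}$, which dominates the operator norm.

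\begin{lemma}\label{lem:typical}
(a) A standard Gaussian matrix with $O(\ln n)$ columns is typical with probability at least $1-e^{-(\ln n)^2/C}$.
(b) For both architectures, $\dist(Z)\le A^{-2}$ implies $g^{-2A}\hat K\to K^{\GP}$.
\end{lemma}

The proof is in Section~\ref{app:costs}. By this lemma and (A5), $\det\hat K_{DD}$ does not vanish identically for large $n$. It is an analytic function of the weights, so it is almost surely positive.

\subsection{Bounds on the action}

A \emph{cost} is a sequence of nonnegative functions $X$ of the hidden weights, not depending on $\by$, such that $\E e^{nX}\le e^{\sqrt n}$ under the prior for large $n$.

\begin{lemma}\label{lem:transfer}
Let $X$ be a cost, for either architecture. For almost every $\by$, with posterior probability tending to one,
\[
X+\tfrac12(1-n^{-1})R\le\mathcal S(\by)+3n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $J_n(\by)=\E\big[e^{nX+(n-1)R/2}\N(\by;0,\hat K_{DD})\big]$. Performing the Gaussian integral over $\by$ gives $\int J_n\,d\by\le n^{P/2}e^{\sqrt n}$. By the Borel--Cantelli lemma, almost every $\by$ satisfies $J_n(\by)\le e^{2\sqrt n}$ for all large $n$. The posterior mean of $e^{nX+(n-1)R/2}$ is $J_n/p$. Markov's inequality gives the claim.
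\end{proof}

For a unit vector $e\in\R^M$ let $s_e=\|Ze\|$. Let $Z^e$ be the matrix that agrees with $Z$ on $e^\perp$ and maps $e$ to $Ze/s_e$. To measure the correlation of this column with nonlinear functions of the others, define $\eta_e\ge0$ by
\begin{equation}\label{eq:eta}
\tfrac12\eta_e^2=\sup_\Psi\Big\{\langle Ze/s_e,\Psi\rangle-\tfrac12\|\Psi\|^2\Big\}.
\end{equation}
The supremum runs over $\Psi=\sum_{j\le M}t_j\phi(Zb_j)$ with $b_j\perp e$ and $|t_j|,|b_j|\le n$. If all $|t_j|\le\sqrt n$, then
\begin{equation}\label{eq:etabound}
|\langle Ze/s_e,\Psi\rangle|\le\eta_e\|\Psi\|+n^{-1/2}.
\end{equation}
This is trivial when $\|\Psi\|\le n^{-1/2}$. Otherwise it follows by inserting the best multiple of $\Psi$ into \eqref{eq:eta}. Finally, let $\Omega$ be the event that $1/L\le s_e\le L$ for all $e$.

\begin{lemma}\label{lem:costs}
The function $\dist(Z)^2/4$ is a cost. For each $C_0$ there is an $L$ such that $C_0\mathbf 1_{\Omega^c}$ is a cost. For each $L$, the following are costs:
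\[
X_1=\mathbf 1_\Omega\sup_e\Big\{I(s_e)+\tfrac18\dist(Z^e)^2\Big\},\qquad
X_2=\mathbf 1_\Omega\sup_e\Big\{I(s_e)+\tfrac12\eta_e^2\Big\}.
\]
\end{lemma}

This lemma is also proved in Section~\ref{app:costs}. To use it we need an upper bound on $\mathcal S$. In Section~\ref{app:plant} we obtain one by planting a real eigenvalue.

\begin{proposition}\label{prop:plant}
Under the assumptions of Theorem~\ref{thm:main}, almost every $\by$ satisfies
$\mathcal S(\by)\le I(\lambda_n)+(\mathcal V(\by)+o(1))/A$.
\end{proposition}

\subsection{Slow mode}

The cost $X_1$ is not sharp, but it fixes the structure of the network. The following deterministic statement is proved in Section~\ref{app:mode}.

\begin{proposition}\label{prop:mode}
Let $\kappa>\tau$ and $\by\ne0$. Suppose that the RNN satisfies $\Omega$ and $X_1+R/2\le I(\lambda_n)+C/A$. Then there are a sign $\sigma$, unit vectors $w,\omega\in V$, a vector $\ell\in\R^{P+1}$ and a number $\Lambda$ such that $\|Ww-\sigma rw\|\to0$ and
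\begin{align}
&\phi^{(A)}_\alpha=\Lambda\big(\ell_\alpha w+o(|\ell|)\big),\qquad |\Lambda|\le(1+o(1))\,(gs_\omega)^A,\label{eq:rankone}\\
&|c\cdot\ell|\le\eta_\omega\sqrt{c^{\T}K^{\sigma r}c}+o(\eta_\omega+\epsilon)\,|c|\qquad\text{for all }c\in\R^{P+1}.\label{eq:load}
\end{align}
\end{proposition}

Thus all sequences reach the readout through one direction, with a common gain. Their amplitudes $\ell_\alpha$ and the gain are controlled by the two terms of the sharp cost $X_2$.

\subsection{Saddle point and predictive distribution}

We now prove Theorem~\ref{thm:main}. Write $\mathcal S(\by)=I(\lambda_n)+\mathcal V_n/A$. By Proposition~\ref{prop:plant}, $\limsup\mathcal V_n\le\mathcal V$. Choose $C_0>I(r/g)$ and the corresponding $L$. By Lemmas~\ref{lem:transfer} and \ref{lem:costs}, with posterior probability tending to one, $\Omega$ holds and
\begin{equation}\label{eq:budget}
\max(X_1,X_2)+\tfrac12R\le I(\lambda_n)+\mathcal V_n/A+4n^{-1/2}.
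\end{equation}
Consider any sequence of hidden weights with these properties. It suffices to show that every subsequence has a further subsequence along which $Q_\sigma=Q$, $\bar y_*\to\mu_\sigma$, $\hat K_{**}\to0$ and $\mathcal V_n\to\mathcal V$. We may take $\sigma$ to be constant, and we write $K=K^{\sigma r}$.

Introduce rescaled variables by
\[
s_\omega=\lambda_ne^{u/A},\qquad \eta_\omega=j\epsilon,\qquad \sqrt R=k\epsilon,\qquad \ell=\epsilon\bar\ell .
\]
The function $t\mapsto I(e^t)$ is convex, so
\begin{equation}\label{eq:convex}
I(\lambda e^t)\ge I(\lambda)+(\lambda^2-1)\,t .
\end{equation}
The bound on $X_2$ in \eqref{eq:budget} therefore gives
\begin{equation}\label{eq:reduced}
(\lambda_n^2-1)\,u+\tfrac12j^2+\tfrac12k^2\le\mathcal V_n+o(1).
\end{equation}
Since $\sqrt n\,\epsilon^2(g\lambda_n)^A=1$, equations \eqref{eq:readout} and \eqref{eq:rankone} give
\begin{equation}\label{eq:outputs}
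\bar y=k\,e^{u}\big(\vartheta\,\bar\ell+o(|\bar\ell|)\big)
\end{equation}
for a scalar $\vartheta$ with $|\vartheta|\le1+o(1)$. By \eqref{eq:load}, $|\bar\ell|\le C(1+j)$. As $\by\neq0$, it follows that $u\ge-\ln k-\ln(1+j)-C$. Together with \eqref{eq:reduced}, this shows that $u$, $j$, $k$ and $\mathcal V_n$ are bounded. In particular $\hat K_{**}=O(A/n)$, by \eqref{eq:rankone}.

Pass to a subsequence on which all these quantities converge, and denote the limits of $u,j,k,\bar y$ by the same letters. With $N=jke^u$, equations \eqref{eq:load} and \eqref{eq:outputs} imply
\begin{equation}\label{eq:dual}
(c\cdot\bar y)^2\le N^2\,c^{\T}Kc\qquad\text{for all }c\in\R^{P+1}.
\end{equation}
The choice $c_0=(K_{DD}^{-1}\by,0)$ has $c_0\cdot\bar y=c_0^{\T}Kc_0=Q_\sigma$. Hence $N^2\ge Q_\sigma\ge Q>0$. On the other hand, \eqref{eq:reduced} gives
\[
\mathcal V\ge\lim\mathcal V_n\ge\beta\ln N-\beta\ln(jk)+jk\ge\beta\Big(1+\ln\frac N\beta\Big)\ge\mathcal V .
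\]
All these inequalities are therefore equalities. So $\mathcal V_n\to\mathcal V$ and $N^2=Q_\sigma=Q$. By \eqref{eq:dual}, the quadratic form $Q\,c^{\T}Kc-(c\cdot\bar y)^2$ is nonnegative, and it vanishes at $c_0$. Its gradient vanishes there too, which means $\bar y=Kc_0$. The last component of this identity is $\bar y_*=\mu_\sigma$. This proves Theorem~\ref{thm:main}.\qed

\section{Comparison of RNNs and DNNs}

\subsection{Priors and short delays}

The transition is invisible in the limit of the prior. Below it, the two architectures also make the same prediction.

\begin{proposition}\label{prop:short}
Assume (A1)--(A5). The following holds for both architectures.
\begin{itemize}
\item[(a)] For every $\kappa$, the prior law of $g^{-A}(y_1,\dots,y_P,y_*)$ converges to $\N(0,K^{\GP})$.
\item[(b)] If $\kappa<\tau$, then for almost every $\by$ the test output $y_*$ converges in posterior probability to $K^{\GP}_{*D}(K^{\GP}_{DD})^{-1}\by$.
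\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:typical}. The same lemma gives $p(\by)\ge\exp(-Cg^{-2A})$, so $\mathcal S(\by)\le n^{\kappa/\tau-1+o(1)}$. Let $\kappa<\tau$, and apply Lemma~\ref{lem:transfer} to the cost $\dist(Z)^2/4$. It shows that $\dist(Z)\le A^{-2}$ with posterior probability tending to one. Hence $g^{-2A}\hat K\to K^{\GP}$ under the posterior as well, which gives (b).
\end{proof}

\subsection{Generalization across time}

Suppose that inputs are supplied only at time $0$. Since $\phi$ is odd, induction in \eqref{eq:mft} gives $\Phi^{(a,b)}=0$ for $a\ne b$, as observed in ref.~\cite{Segadlo22}. The two learned kernels then coincide:
\begin{equation}\label{eq:firststep}
K^{\pm r}_{\alpha\alpha'}=\sum_{a\ge0}r^{-2a}\,\Gamma^{(a)}_\alpha\Gamma^{(a)}_{\alpha'}\Phi^{(a,a)}_{\alpha\alpha'} .
\end{equation}
For a nonzero input, the diagonal entry of this kernel is positive. So is that of $K^{\GP}$, because $\E\phi(\zeta)^2\ge(\E\phi'(\zeta))^2\,\E\zeta^2$ for a centered Gaussian $\zeta$. Shifting such an input in time gives our first example.

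\begin{corollary}\label{cor:shift}
Assume (A1), (A2) and (A4). Fix $x\ne0$ and an even integer $m\ge2$. Let the only training sequence consist of the pulse $x$ at time $m$, with label $y$. Let the test sequence consist of the same pulse at time $0$. For almost every $y$, the RNN satisfies
\[
y_*\longrightarrow\begin{cases}0,&\kappa<\tau,\\[2pt] y\,e^{-m/(2\kappa)},&\kappa>\tau,\end{cases}
\]
in posterior probability. For the DNN, the posterior law of $y_*$ is symmetric about $0$ for every $\kappa$.
\end{corollary}

\begin{proof}
By \eqref{eq:mft}, $\zeta^{(a)}_1=\zeta^{(a-m)}_*$ for $a\ge m$, and $\zeta_1^{(a)}=0$ before that time. Hence $K^{\GP}_{*1}=0$ and $K^{\GP}_{11}>0$. Also $K^\rho_{*1}=\rho^{-m}K^\rho_{**}$ and $K^\rho_{11}=\rho^{-2m}K^\rho_{**}>0$, so $\mu_\pm=r^my$. Now apply Proposition~\ref{prop:short} and Theorem~\ref{thm:main}. In the DNN, the map $U^{(0)}\mapsto-U^{(0)}$ preserves the prior and the training output, and it reverses the sign of $y_*$.
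\end{proof}

Thus for every admissible $\phi$ and $g$, the constant $\tau$ in Proposition~\ref{prop:short}(b) cannot be increased. Above it, the RNN transfers the sign of the label to a delay that it has never seen, with probability tending to one. The DNN and the Gaussian process remain at chance. The limiting prediction of the RNN jumps from $0$ to $g^my$ as $\kappa$ crosses $\tau$.

\subsection{Inputs in the first step only}

When inputs are supplied only at time $0$, the entire mean-field theories of the two architectures coincide \cite{Segadlo22}. Even then their predictions can differ.

\begin{corollary}\label{cor:first}
Let $\phi=\tanh$, $\nin=P=1$ and $\delta_0>0$. There are $x\ne0$, $g\in(0,1)$ and $\kappa>\tau$ with the following property. Train on the input $x$ with label $y$, and test on the input $x/2$, both supplied at time $0$. For almost every $y$, with posterior probability tending to one,
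\[
\Big|\frac{y_*}{y}-\frac12\Big|\le\delta_0\quad\text{for the RNN},\qquad\Big|\frac{y_*}{y}-1\Big|\le\delta_0\quad\text{for the DNN}.
\]
\end{corollary}

The proof, in Section~\ref{app:dnn}, uses a small input and a small gain. The DNN pays for amplification separately in each layer, so a constant factor of additional gain costs of order $n$. It is cheaper to drive the first layer into saturation. The RNN obtains the same factor at a cost of order $n/A$, by a slight change of its slow mode.

\section{Discussion}

For stable networks that satisfy (A1)--(A5), the equivalence of Bayesian predictions found in ref.~\cite{Segadlo22} extends from fixed depth to $A\sim\kappa\ln n$ with $\kappa<\tau$. It fails for every $\kappa>\tau$, although the priors still have the same limit. The exponential decay of the response keeps the fluctuations of the prior small. The same decay forces the posterior into the tail of the prior, where weight sharing matters at leading order.

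Beyond the transition, the mean-field theory of the untrained RNN still contains everything needed for the prediction. This simplification comes from the long delay. At a fixed number of steps, the theories of refs.~\cite{Bauer26,Diaz26} determine the learned statistics self-consistently. Here the couplings to the slow mode are of order $A^{-1/2}$, so linear response around the untrained network becomes exact and gives \eqref{eq:kernel}.

The results have several limitations. They concern noise-free interpolation of labels that are much larger than the typical outputs of the prior. The limits are approached slowly, since the small parameter is $1/\ln n$. We locate $y_*$ up to $o(1)$ and do not describe its fluctuations. We do not treat $\kappa=\tau$. If $Q_+=Q_-$ and $\mu_+\ne\mu_-$, we do not determine the posterior weights of the two values. Finally, static biases would make the slow mode interact with a nonzero fixed point, and the analogue of \eqref{eq:kernel} for that case is left open.

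\section{Appendix}

\subsection{Typical matrices and costs}\label{app:costs}

\paragraph{Proof of Lemma~\ref{lem:typical}.}
(a) Since $M=O(\ln n)$, all rows have norm at most $\ln n$, except with probability $e^{-(\ln n)^2/C}$. Conditioning on this event keeps the rows independent and changes the expectations in \eqref{eq:typical} by less than $1/n$. The summands are now bounded by $(\ln n)^4$. For fixed parameters, Hoeffding's inequality bounds the probability of a deviation $n^{-1/3}/2$ by $\exp(-n^{1/4})$. The summands are Lipschitz in $(e,e',S,S')$ with constant $(\ln n)^{C}$. A union bound over a net of mesh $1/n$, which has $e^{O((\ln n)^2)}$ points, proves (a).

(b) By assumption and \eqref{eq:typical}, $Z$ preserves inner products of unit vectors up to $O(A^{-2})$. Hence $|b^{(a)}_\alpha|\le Cg^a$ for $a\le A$. Induction with \eqref{eq:typical} gives $\langle\phi^{(a)}_\alpha,\phi^{(a)}_{\alpha'}\rangle\to\Phi^{(a,a)}_{\alpha\alpha'}$ for each fixed $a$. The fourth-moment bound gives $\|\psi(h^{(a)}_\alpha)\|\le Cg^a(g^a+A^{-2})$. So for $a>a_0$, the quantity $g^{-2a}\langle\phi^{(a)}_\alpha,\phi^{(a)}_{\alpha'}\rangle$ changes by $O(g^a+A^{-2})$ in step $a$. Summing from a large fixed time to $A$ proves (b).\qed

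\paragraph{Proof of Lemma~\ref{lem:costs}.}
We use two standard bounds. The typical matrices have probability at least $1/2$, so the Gaussian isoperimetric inequality \cite{Ledoux01} gives $\Prob(\dist(Z)\ge t)\le e^{-nt^2/2}$. Hence $\E e^{n\dist(Z)^2/4}\le2$. For fixed $e$, the Chernoff bound for a $\chi^2$ variable gives
\begin{equation}\label{eq:chi}
\Prob(I(s_e)\ge t)\le2e^{-nt}.
\end{equation}

Gaussian concentration of the operator norm gives $\Prob(\max_es_e>L)\le e^{-n(L-2)^2/2}$ for $L\ge2$. If $\max_es_e\le L$ and $\min_es_e<1/L$, then some point of an $L^{-2}$-net has $s_e\le2/L$. This has probability at most $2(3L^2)^Me^{-nI(2/L)}$. For large $L$ we obtain $\Prob(\Omega^c)\le e^{-C_0n}$.

On $\Omega$, the expressions that are maximized in $X_1$ and $X_2$ are $n^C$-Lipschitz in the parameters $e,t_j,b_j$. Restricting the parameters to a net with $e^{O((\ln n)^3)}$ points changes the suprema by at most $1/n$. It is therefore enough to bound the exponential moments for fixed parameters by $e^{O(n^{1/3})}$.

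For fixed $e$, the norm $s_e$, the direction $Ze/s_e$ and the restriction of $Z$ to $e^\perp$ are independent. By \eqref{eq:chi}, $\E[e^{nI(s_e)};\,1/L\le s_e\le L]\le Cn$. For $X_1$, we have $\dist(Z^e)^2\le2\dist(Z)^2+2(s_e-1)^2$. The event $|s_e-1|\le n^{-1/3}$ is independent of $Z^e$ and has probability at least $1/2$. Hence $\E e^{n\dist(Z^e)^2/8}\le4e^{n^{1/3}}$. For $X_2$, the vector $\Psi$ depends only on the restriction of $Z$ to $e^\perp$. The direction $Ze/s_e$ is uniform on the sphere, and the even moments of its projections are at most the Gaussian ones. Hence the conditional mean of $\exp(n\langle Ze/s_e,\Psi\rangle-n\|\Psi\|^2/2)$ is at most one.\qed

\subsection{Transfer of the input to a slow mode}\label{app:load}

Let $\kappa>\tau$. Fix $\theta$ with $\max(r,g/r)<\theta<1$, and put $\theta'=(1+\theta)/2$. Let $T=O(\ln A)$ be the smallest even integer with $(\theta')^{T/2}\le A^{-5}$.

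Consider an RNN with unit vectors $\omega,\omega'$ such that $W\omega=\rho\,\omega'$, where $\rho\to\sigma r$. For each sequence, with the index $\alpha$ suppressed, decompose
\[
\phi^{(a)}=q^{(a)}\omega+f^{(a)},\quad f^{(a)}\perp\omega,\qquad \tilde h^{(a)}=Ux^{(a)}+Wf^{(a-1)} .
\]
Then $h^{(a)}=\tilde h^{(a)}+\rho q^{(a-1)}\omega'$. Define
\begin{equation}\label{eq:Xi}
\Xi_\alpha=\sum_{a\le T}\rho^{-a}\,\Gamma^{(a)}_\alpha\,\phi(\tilde h^{(a)}_\alpha).
\end{equation}
The next lemma is used for both bounds on the action.

\begin{lemma}\label{lem:load}
Assume the following.
\begin{itemize}
\item[(H1)] There are a subspace $V_0\perp\omega$ containing all $f^{(a)}_\alpha$ and a typical matrix $\Theta$ on $\R^{\nin}\oplus V_0\oplus\R$ such that the map $(x,f,t)\mapsto Ux+Gf+t\omega'$ differs from $\Theta$ by $\tO(\epsilon)$ in operator norm.
\item[(H2)] $\|\omega-\omega'\|=\tO(\epsilon)$, and $|\langle\omega-\omega',\phi^{(a)}\rangle|\le CA^{-3/4}\|h^{(a)}\|$ for $a\le T$.
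\end{itemize}
Then for $a\le T$,
\begin{equation}\label{eq:apriori}
|q^{(a)}|\le A^{-0.45}|\rho|^a,\qquad \|f^{(a)}\|+\|\tilde h^{(a)}\|\le Cg^a+CA^{-0.9}|\rho|^a,
\end{equation}
and $\langle\Xi_\alpha,\Xi_{\alpha'}\rangle\to K^{\sigma r}_{\alpha\alpha'}$. Suppose in addition that, for some $\eta\ge0$,
\begin{itemize}
\item[(H3)] $|\langle\omega',\phi(\tilde h^{(a)})\rangle|\le\eta\|\tilde h^{(a)}\|+n^{-1/2}$ for $a\le T$.
\end{itemize}
Then $\rho^{-T}q^{(T)}_\alpha=\langle\omega',\Xi_\alpha\rangle+o(\eta+\epsilon)$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:apriori} by induction. Suppose that the bound on $q$ holds before time $a$, and put $t=\rho q^{(a-1)}$. By (H1), $\omega'$ is within $\tO(\epsilon)$ of $\omega_0=\Theta(0,0,1)$, and $\|\omega_0\|_4\le C$. Hence $\|\psi(t\omega')\|\le Ct^2+\tO(\epsilon)|t|$. It follows that
\[
\|f^{(a)}\|\le\|\phi(h^{(a)})-t\omega\|\le\|\tilde h^{(a)}\|+\|\psi(t\omega')\|+|t|\,\|\omega-\omega'\|\le\|\tilde h^{(a)}\|+CA^{-0.9}|\rho|^a .
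\]
Also $\|\tilde h^{(a)}\|\le(1+\tO(\epsilon))(|x^{(a)}|+g\|f^{(a-1)}\|)$. Since $g<r$ and $T=O(\ln A)$, iterating these two inequalities gives the second bound in \eqref{eq:apriori} up to time $a$, with a constant independent of $a$.

By (H2) and the fundamental theorem of calculus,
\begin{equation}\label{eq:qrec}
q^{(a)}=\gamma^{(a)}\rho\,q^{(a-1)}+\langle\omega',\phi(\tilde h^{(a)})\rangle+O(A^{-3/4}|\rho|^a),
\end{equation}
where
\[
\gamma^{(a)}=\int_0^1\frac1n\sum_i(\omega_i')^2\,\phi'\big(\tilde h^{(a)}_i+zt\omega'_i\big)\,dz\in[0,1].
\]
By (H1) and \eqref{eq:typical}, the middle term of \eqref{eq:qrec} is $\tO(\epsilon)\|\tilde h^{(a)}\|$, because the corresponding Gaussian variables are independent. Iterating \eqref{eq:qrec} gives $q^{(a)}=\tO(\epsilon)|\rho|^a$, which closes the induction.

For fixed $a$ we now have $f^{(a)}=\phi(\tilde h^{(a)})+o(1)$ and $\tilde h^{(a)}=\Theta(x^{(a)},gf^{(a-1)},0)+o(1)$. By induction with \eqref{eq:typical}, for fixed times the Gram matrices of the vectors $\tilde h^{(a)}_\alpha$ and $\phi(\tilde h^{(a)}_\alpha)$ converge to the two covariances in \eqref{eq:mft}. By \eqref{eq:apriori}, for each fixed $T_0$,
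\begin{equation}\label{eq:tail}
\sum_{T_0<a\le T}|\rho|^{-a}\|\tilde h^{(a)}\|\le C\theta^{T_0}+o(1).
\end{equation}
This proves that the Gram matrix of the $\Xi_\alpha$ converges to $K^{\sigma r}$.

In $\gamma^{(a)}$, we may replace the weights $(\omega_i')^2$ by $\omega_{0,i}^2$, with error $\tO(\epsilon)$. We may then replace the argument of $\phi'$ by $\Theta(x^{(a)},gf^{(a-1)},0)_i$. The error is $O(A^{-0.45})$, by the Cauchy--Schwarz inequality and the bounds on $\phi''$ and $\|\omega_0\|_4$. With $\zeta\sim\N(0,1)$, equation \eqref{eq:typical} now gives
\[
\gamma^{(a)}=\E\,\phi'\big(\|\tilde h^{(a)}\|\,\zeta\big)+O(A^{-0.45})=1-O(g^a+A^{-0.45}).
\]
Therefore $\prod_{a<b\le T}\gamma^{(b)}\to\Gamma^{(a)}$ for each fixed $a$. The solution of \eqref{eq:qrec} is
\[
\rho^{-T}q^{(T)}=\sum_{a\le T}\rho^{-a}\Big(\prod_{a<b\le T}\gamma^{(b)}\Big)\langle\omega',\phi(\tilde h^{(a)})\rangle+o(\epsilon).
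\]
By (H3) and \eqref{eq:tail}, replacing the products by $\Gamma^{(a)}$ changes the sum by $o(\eta+\epsilon)$.
\end{proof}

\subsection{Lower bound on the evidence}\label{app:plant}

We prove Proposition~\ref{prop:plant}. We use three known facts about $n\times n$ matrices $G,G'$ with independent $\N(0,1/n)$ entries.

\begin{itemize}
\item[(F1)] \emph{Partial Schur decomposition} \cite{EKS94}. Let $\omega$ be a uniform unit vector independent of $G'$, and let $\Pi$ be the orthogonal projection onto $\omega$. Let $G'_\perp$ be the compression of $G'$ to $\omega^\perp$. If $N_{\R}(G)$ is the number of real eigenvalues of $G$, then for measurable $F\ge0$,
\[
\E\big[N_{\R}(G)F(G)\big]=\frac{(n/2)^{n/2}}{\Gamma(n/2)}\int_{\R}e^{-n\lambda^2/2}\,\E\Big[|\det(\lambda-G'_\perp)|\,F\big(\lambda\Pi+G'(1-\Pi)\big)\Big]d\lambda .
\]
Here $\Gamma$ is Euler's function. The prefactor exceeds $e^{n/2}$ for large $n$.
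\item[(F2)] For each fixed $k$, the operator norm of $(G')^k$ is at most $k+2$ with probability tending to one \cite{BaiYin86}.
\item[(F3)] The function $z\mapsto\det(1-zG')$ converges in law, uniformly on compact subsets of the open unit disc, to a random analytic function without zeros \cite{BCG22}.
\end{itemize}

\paragraph{Planted network.}
Fix $\by_0\ne0$ and a sign $\sigma$ with $Q_\sigma(\by_0)=Q(\by_0)$. In this subsection write $K=K^{\sigma r}_{DD}$. Put
\[
e^{u}=\sqrt{Q(\by_0)}/\beta,\qquad c_0=\beta^{-1/2}e^{-u}K^{-1}\by_0,
\]
so that $c_0^{\T}Kc_0=\beta$. Let $\lambda$ be within $1/n$ of $\sigma\lambda_ne^{u/A}$, and put $\rho=g\lambda$. Let $c\in\R^P$ range over the ball $|c-c_0|\le\delta$. All estimates below are uniform in $\lambda$ and $c$.

Let $h'^{(a)}_\alpha$ be the trajectories of the RNN with weights $(gG',U)$. Define $\Xi'_\alpha$ by \eqref{eq:Xi} with $h'$ in place of $\tilde h$. With independent standard Gaussian vectors $\omega_0$ and $v_0$, set
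\begin{equation}\label{eq:tilt}
\omega_c=\omega_0+\epsilon\sum_{\alpha\le P}c_\alpha\Xi'_\alpha,\qquad \omega=\frac{\omega_c}{\|\omega_c\|},\qquad v=v_0+\sigma^A\epsilon\sqrt\beta\,\omega_0 .
\end{equation}
Let $Y(c)\in\R^P$ be the vector of training outputs of the RNN with $G=\lambda\Pi+G'(1-\Pi)$, input weights $U$ and readout $v$. In this network $W\omega=\rho\omega$.

\paragraph{Early times.}
Fix $c$. As in Section~\ref{sec:aux}, reveal $G'$ first on the vectors $\phi(h'^{(a)}_\alpha)$ and then on the vectors $f^{(a)}_\alpha$ of the planted network. Together with $U$, $\omega_0$ and $v_0$, the revealed columns form a standard Gaussian matrix. By Lemma~\ref{lem:typical} it is typical, except with probability $e^{-(\ln n)^2/C}$. Assume that it is.

Then $\|h'^{(a)}_\alpha\|_4\le Cg^a$. Hence $\|\Xi'_\alpha\|_4\le C$, $\|\omega\|_4\le C$ and $\|\omega-\omega_0\|=O(\epsilon)$. So (H1) and (H2) hold with $\omega'=\omega$. For fixed $a$, the relation $f^{(a)}=\phi(\tilde h^{(a)})+o(1)$ gives $\tilde h^{(a)}=h'^{(a)}+o(1)$ by induction. With \eqref{eq:tail} we obtain $\Xi_\alpha=\Xi'_\alpha+o(1)$. Typicality gives $\langle\omega_0,\phi(\tilde h^{(a)})\rangle=O(n^{-1/3})\|\tilde h^{(a)}\|$. Therefore (H3) holds with $\eta=C\epsilon$, and Lemma~\ref{lem:load} and \eqref{eq:tilt} yield
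\[
\rho^{-T}q^{(T)}_\alpha=\epsilon\,(Kc)_\alpha+o(\epsilon),\qquad\alpha\le P .
\]

\paragraph{Late times.}
For $a>T$ we have $h^{(a)}=\rho q^{(a-1)}\omega+Wf^{(a-1)}$. Hence $\|\psi(h^{(a)})\|\le C\|h^{(a)}\|_4^2\le C\|\phi^{(a-1)}\|^2$. Put $\bar q_a=\rho^{-a}q^{(a)}$ and $\bar f_a=|\rho|^{-a}\|f^{(a)}\|$. As long as both are at most one in modulus,
\[
\bar f_a\le\theta\bar f_{a-1}+C\theta^a,\qquad|\bar q_a-\bar q_{a-1}|\le\bar f_{a-1}+C\theta^a .
\]
By \eqref{eq:apriori}, $\bar f_T=O(A^{-0.9})$. So the condition persists up to time $A$, and both $\bar f_A$ and $\bar q_A-\bar q_T$ are $O(A^{-0.9})$. We conclude that $\phi^{(A)}_\alpha=\epsilon\rho^A((Kc)_\alpha\omega+o(1))$.

The vector $v_0$ is independent of $\phi^{(A)}_\alpha$. Hence $|\langle v_0,\phi^{(A)}_\alpha\rangle|\le n^{-1/3}\|\phi^{(A)}_\alpha\|$, except with probability $2e^{-n^{1/3}/2}$. Since $\sqrt n\,\epsilon^2(\sigma\rho)^A\to e^u$, we obtain
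\begin{equation}\label{eq:Y}
Y(c)=\sqrt\beta\,e^{u}Kc+o(1).
\end{equation}

\paragraph{Exact interpolation.}
With probability tending to one, $G'$ has operator norm at most $3$. Then $Y$ is Lipschitz in $c$ with constant $\sqrt n\,C^A\le n^{C}$. A union bound over a net of polynomial size shows that \eqref{eq:Y} holds for all $c$ in the ball simultaneously, with probability tending to one. For $\by$ in a fixed small ball $\mathcal B$ around $\by_0$, the map
\[
c\longmapsto c+\beta^{-1/2}e^{-u}K^{-1}\big(\by-Y(c)\big)
\]
then sends the ball $|c-c_0|\le\delta$ into itself. By Brouwer's theorem, $\by$ lies in the image of $Y$. The Lipschitz bound now gives, for each Borel set $E\subset\mathcal B$,
\begin{equation}\label{eq:volume}
\operatorname{vol}\{c:Y(c)\in E\}\ge n^{-C}\operatorname{vol}(E).
\end{equation}

\paragraph{Weight of the planted networks.}
For fixed $c$, $G'$ and $U$, the map $(\omega_0,v_0)\mapsto(\omega_c,v)$ preserves volume. The inner products $\langle\omega_0,\Xi'_\alpha\rangle$ and $\langle\omega_0,v_0\rangle$ are $O(n^{-1/3})$. Hence the ratio of the Gaussian densities at the two points is
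\begin{equation}\label{eq:ratio}
\exp\Big(-\frac{n}{2A}\big(c^{\T}Kc+\beta+o(1)\big)\Big).
\end{equation}
By the cofactor formula, $\det(\lambda-G'_\perp)=\det(\lambda-G')\,\langle\omega,(\lambda-G')^{-1}\omega\rangle$. The following statements hold with probability tending to one. Since $|\lambda|\to r/g>1$, (F2) and the Neumann series bound the resolvent by a constant. Taking the logarithmic derivative in (F3) shows that its normalized trace is $1/\lambda+o(1)$. Chebyshev's inequality for the quadratic form in $\omega_0$ then gives $\langle\omega,(\lambda-G')^{-1}\omega\rangle=1/\lambda+o(1)$ for all $c$. Using (F3) again, $|\det(\lambda-G'_\perp)|\ge|\lambda|^n/n$.

Apply (F1) to the conditional probability, given $G$, that the training outputs lie in $E$, and use $N_{\R}\le n$. Restrict the integral to our interval of $\lambda$. Represent the uniform vector as the direction of a Gaussian vector, substitute \eqref{eq:tilt}, and average over $c$. By \eqref{eq:volume} and \eqref{eq:ratio},
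\[
\int_Ep(\by)\,d\by\ge\operatorname{vol}(E)\,\exp\Big(-nI(\lambda_ne^{u/A})-\frac nA\big(\beta+O(\delta)+o(1)\big)\Big).
\]
We have $I(\lambda_ne^{u/A})=I(\lambda_n)+(\beta u+o(1))/A$ and $\beta u+\beta=\mathcal V(\by_0)$. The function $\mathcal V$ is continuous away from $0$. So for each $\delta'>0$, every $\by_0\neq0$ has a neighborhood in which almost every $\by$ satisfies $\limsup A(\mathcal S(\by)-I(\lambda_n))\le\mathcal V(\by)+\delta'$. Countably many such neighborhoods cover $\R^P\setminus\{0\}$. Letting $\delta'\to0$ along a sequence proves Proposition~\ref{prop:plant}.\qed

\subsection{Formation of the slow mode}\label{app:mode}

We prove Proposition~\ref{prop:mode}. The main difficulty is that a state of small norm may still saturate a few neurons. Such states are not excluded by the bound on $X_1$, so the late dynamics cannot simply be linearized.

\paragraph{Step 1: one stretched direction.}
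Let the unit vector $w\in V$ maximize $s=\|Gw\|$, and put $w'=Gw/s$. Then $Gf\perp w'$ for $f\in V\cap w^\perp$. For each sequence put
\[
z_t=(gs)^{-t}\phi^{(t)}=\pi_tw+d_t,\qquad d_t\perp w,\qquad\nu_t=\|z_t\| .
\]
Since $|\phi(z)|\le|z|$ and $\Omega$ holds, $\nu_t$ is bounded, and it is nonincreasing for $t\ge a_0$. We call a sequence with the largest $\nu_A$ the \emph{leading} sequence.

Write $s=\lambda_ne^{u_0/A}$. By \eqref{eq:readout}, the leading sequence satisfies $\max_{\alpha\le P}|y_\alpha|\le\sqrt R\,Ae^{u_0}\nu_A$. Since $R$ is bounded, $u_0\ge-\ln A-C$. The hypothesis and \eqref{eq:convex} give
\[
(\lambda_n^2-1)\,u_0+\tfrac18A\dist(Z^w)^2+\tfrac12AR\le C .
\]
Hence $u_0\le C$ and $gs\to r$. Moreover $\dist(Z^w)=\tO(\epsilon)$ and $R=\tO(\epsilon^2)$. It follows that the leading sequence has $\nu_A\ge1/A$, and that
\begin{equation}\label{eq:gap}
\|Gf\|\le\theta s\|f\|\qquad\text{for }f\in V\cap w^\perp .
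\end{equation}

Let $B$ be the set of neurons whose row in $Z^w$ has norm larger than $2\ln n$. On such a row, the difference from a typical matrix has at least half the norm of the row. Therefore, for all $b\in\R^M$,
\begin{equation}\label{eq:B}
\|\mathbf 1_BZb\|=\tO(\epsilon)\,|b|,\qquad|(Zb)_i|\le C|b|\ln n\quad\text{for }i\notin B .
\end{equation}

\paragraph{Step 2: alignment.}
For $t\ge T/2$ we have $(gs)^t\le A^{-5}$. By \eqref{eq:B} and $|\psi(z)|\le\min(|z|,Cz^2)$,
\begin{equation}\label{eq:zrec}
z_{t+1}=\pi_tw'+Gd_t/s+\xi_t,\qquad\|\xi_t\|=\tO(\epsilon)\nu_t,\qquad\|\mathbf 1_{B^c}\xi_t\|\le A^{-2}\nu_t,
\end{equation}
where $\xi_t=(gs)^{-t-1}\psi(h^{(t+1)})$. By \eqref{eq:gap} and $|\phi(z)|\le|z|$, we also have $\nu_{t+1}^2\le\nu_t^2-(1-\theta^2)\|d_t\|^2$. For the leading sequence this gives $\sum_{T/2\le t<A}\|d_t\|^2/\nu_t^2\le C\ln A$. So there are two consecutive times with $\|d_t\|=\tO(\epsilon)\nu_t$. Projecting \eqref{eq:zrec} onto $w^\perp$ at the first of them shows that, for a sign $\sigma$,
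\begin{equation}\label{eq:align}
\|w'-\sigma w\|=\tO(\epsilon).
\end{equation}
This proves $\|Ww-\sigma rw\|\to0$. We may treat the subsequences with $\sigma=1$ and $\sigma=-1$ separately. Equation \eqref{eq:align} also implies
\begin{equation}\label{eq:small}
\|\mathbf 1_Bw\|=\tO(\epsilon),\qquad\langle w,Gf\rangle=\tO(\epsilon)\|f\|\quad\text{for }f\in V\cap w^\perp .
\end{equation}

There is now an $\epsilon'=\tO(\epsilon)$ such that, for every sequence and $t\ge T/2$,
\begin{equation}\label{eq:cone}
\|d_{t+1}\|\le\theta\|d_t\|+\epsilon'(|\pi_t|+\|d_t\|),\qquad|\pi_{t+1}|\ge|\pi_t|-\epsilon'(|\pi_t|+\|d_t\|).
\end{equation}
Consequently $H_t=\|d_t\|-2\epsilon'|\pi_t|/(1-\theta')$ satisfies $H_{t+1}\le\theta'H_t$ for large $n$. So $H_t\le CA^{-5}$ for $t\ge T$. In particular, $\|d_t\|=\tO(\epsilon)|\pi_t|$ whenever $t\ge T$ and $\nu_t\ge A^{-2}$.

\paragraph{Step 3: comparison of two trajectories.}
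Consider an interval $[T,t_1]$ on which $\nu_t\ge A^{-2}$. Put
\[
\Delta_t=d_t/\pi_t,\qquad\chi_t=\xi_t/\pi_t,\qquad m_t=\pi_{t+1}/\pi_t,\qquad S_t=(gs)^{t+1}|\pi_t| .
\]
Both $\Delta_t$ and $\chi_t$ are $\tO(\epsilon)$. By \eqref{eq:zrec}--\eqref{eq:small},
\begin{align}
m_t&=\langle w,w'\rangle+\langle w,G\Delta_t\rangle/s+\langle w,\chi_t\rangle=\sigma+\tO(\epsilon^2),\label{eq:m}\\
\sigma(w+\Delta_{t+1})&=w'+G\Delta_t/s+\chi_t+\tO(\epsilon^2).\label{eq:Delta}
\end{align}
Since $\psi$ is odd, $\chi_t=S_t^{-1}\psi(S_t(w'+G\Delta_t/s))$. By \eqref{eq:B}, $\|\mathbf 1_BG\Delta_t\|=\tO(\epsilon^2)$. Hence, with componentwise products,
\begin{equation}\label{eq:slave}
\chi_t=\mathbf 1_B\,w'\big(\varsigma(S_tw')-1\big)+\tO(\epsilon^2).
\end{equation}
To this accuracy, the nonlinear term depends on the trajectory only through the scale $S_t$.

Let a superscript $\circ$ denote a second trajectory on the same interval. It is either another sequence with $\nu^\circ_t\ge A^{-2}$, or the same sequence advanced by one step. Both $S_t$ and $S^\circ_t$ lie between $(gs)^{t+k}$ and $(gs)^{t-k}$, for an integer $k=O(\ln A)$. The monotonicity of $\varsigma$ gives, for every real $z$,
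\[
\sum_t|\varsigma(S_tz)-\varsigma(S^\circ_tz)|^2\le\sum_t\Big[\varsigma\big((gs)^{t+k}z\big)-\varsigma\big((gs)^{t-k}z\big)\Big]\le2k .
\]
By \eqref{eq:B} and \eqref{eq:slave}, $\sum_t\|\chi_t-\chi^\circ_t\|^2=\tO(\epsilon^2)$. The Cauchy--Schwarz inequality gives $\sum_t\|\chi_t-\chi_t^\circ\|=\tO(1)$. By \eqref{eq:gap} and \eqref{eq:Delta},
\[
\|\Delta_{t+1}-\Delta^\circ_{t+1}\|\le\theta\|\Delta_t-\Delta^\circ_t\|+\|\chi_t-\chi_t^\circ\|+\tO(\epsilon^2).
\]
By \eqref{eq:zrec}, \eqref{eq:small} and the first identity in \eqref{eq:m},
\[
|m_t-m^\circ_t|\le\tO(\epsilon)\big(\|\Delta_t-\Delta_t^\circ\|+\|\chi_t-\chi_t^\circ\|\big)+CA^{-2}.
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:compare}
\sum_t\|\Delta_t-\Delta^\circ_t\|=\tO(1),\qquad\sum_t|m_t-m^\circ_t|=\tO(\epsilon).
\end{equation}

\paragraph{Step 4: a common gain.}
From now on, symbols without a sequence index refer to the leading sequence. Fix $\alpha$ and consider the ratio $c_t=\pi_{\alpha,t}/\pi_t$. There are three cases.

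If $\nu_{\alpha,T}<A^{-2}$, then $c_T$ and $c_A$ are $O(1/A)$. Otherwise let $t_1\le A$ be the last time with $\nu_{\alpha,t_1}\ge A^{-2}$. By \eqref{eq:compare}, $c_T=(1+o(1))c_{t_1}$. If $t_1<A$, then \eqref{eq:cone} gives $|\pi_{\alpha,t_1}|\le2A^{-2}$, and again $c_T$ and $c_A$ are $O(1/A)$. If $t_1=A$, then $|c_A|\le1+o(1)$ by the choice of the leading sequence.

In each case there is a bounded number $c_\alpha$ such that
\begin{equation}\label{eq:common}
z_{\alpha,t}=\pi_t\big(c_\alpha w+o(1)\big)\qquad\text{for both }t=T\text{ and }t=A .
\end{equation}
For the leading sequence we take $c_\alpha=1$.

\paragraph{Step 5: an accurate eigenvector.}
Apply \eqref{eq:compare} to the leading sequence and its shift by one step. It shows that all but $\tO(A^{3/4})$ times $t\in[T,A)$ satisfy $\|\Delta_{t+1}-\Delta_t\|\le A^{-3/4}$. Among the times that do, let $t_0$ maximize $\nu_{t+1}/\nu_t$. Define
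\[
\omega=\frac{w+\Delta_{t_0}}{\|w+\Delta_{t_0}\|},\qquad\rho=\sigma g s_\omega,\qquad\omega'=W\omega/\rho .
\]
The vector $\omega$ is parallel to $\phi^{(t_0)}$. Hence $\|\phi^{(t+1)}\|\le|\rho|\,\|\phi^{(t)}\|$ at $t_0$, and therefore at all nonexceptional times. By \eqref{eq:m}, all the ratios $\nu_{t+1}/\nu_t$ are $1-\tO(1/A)$. Hence $|\rho|=gs(1-\tO(1/A))\to r$, and the exceptional times contribute an additional factor of at most $\exp\tO(A^{-1/4})$. Thus
\begin{equation}\label{eq:growth}
(gs)^{A-T}|\pi_A/\pi_T|\le(1+o(1))\,|\rho|^{A-T}.
\end{equation}

We check the hypotheses of Lemma~\ref{lem:load}, with $V_0=V\cap\omega^\perp$. Since $\|\omega-w\|=\tO(\epsilon)$, the matrices $Z^\omega$ and $Z^w$ differ by $\tO(\epsilon)$ in operator norm. This gives (H1). Next, $\omega'=\sigma(w'+G\Delta_{t_0}/s)+\tO(\epsilon^2)$. So \eqref{eq:Delta} and the choice of $t_0$ give
\[
\omega-\omega'=\sigma\chi_{t_0}+O(A^{-3/4}).
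\]
The vector $\chi_{t_0}$ has norm $\tO(\epsilon)$ and is supported on $B$ up to $O(A^{-2})$. By \eqref{eq:B} and $\Omega$, $\|\mathbf 1_B\phi_\alpha^{(a)}\|=\tO(\epsilon)\|h_\alpha^{(a)}\|$. This gives (H2). Finally, $\tilde h_\alpha^{(a)}$ is the image under $Z$ of a bounded vector orthogonal to $\omega$. So \eqref{eq:etabound} gives (H3) with $\eta=\eta_\omega$.

Put $\ell_\alpha=\rho^{-T}q^{(T)}_\alpha$. The coefficients in \eqref{eq:Xi} are at most $A^{C}$, so \eqref{eq:etabound} also applies to $\Psi=\sum_\alpha c_\alpha\Xi_\alpha$ for any unit vector $c\in\R^{P+1}$. Together with Lemma~\ref{lem:load}, this proves \eqref{eq:load}. Equation \eqref{eq:rankone} follows from \eqref{eq:common} and \eqref{eq:growth}, with $\Lambda=\rho^T(gs)^{A-T}\pi_A/\pi_T$.\qed

\subsection{Saturation of the first layer of the DNN}\label{app:dnn}

We prove Corollary~\ref{cor:first}. Take $x=r=\delta$ for a small $\delta>0$, and $g<\delta$. In this subsection, constants that multiply $\delta$ are absolute.

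For the RNN, \eqref{eq:mft} gives $\Gamma^{(a)}_\alpha=1+O(\delta)$ and $\Phi^{(a,a)}_{\alpha\alpha'}=g^{2a}x_\alpha x_{\alpha'}(1+O(\delta))$. By \eqref{eq:firststep}, $\mu_\pm=y(\frac12+O(\delta))$, uniformly in $g$. Theorem~\ref{thm:main} gives the first claim.

For the DNN, define $\lambda>1$ by $(g\lambda)^A\sqrt{n\beta'}=|y|$, where $\beta'=\lambda^2-1$. Then $\lambda\to r/g$ and $\beta'\to\beta$. We first bound the evidence. The event that all entries of $\phi^{(0)}_1$ have modulus at least $1-\delta$ has probability $e^{-nC_\delta}$, where $C_\delta$ does not depend on $g$. For $1\le a\le A$, the vectors $G^{(a)}\phi_1^{(a-1)}/\|\phi_1^{(a-1)}\|$ are independent standard Gaussian vectors, and they are independent of $U^{(0)}$. Require each of them to have norm in $[\lambda,\lambda+1/n]$ and $\|\cdot\|_4\le2\lambda$. By the $\chi^2$ density and the independence of norm and direction, this has probability at least $n^{-2}e^{-nI(\lambda)}$ per layer.

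On these events, $\|h^{(a)}_1\|\le(2\delta)^a$ and $\|\phi_1^{(a)}\|\ge\|h_1^{(a)}\|(1-C\|h_1^{(a)}\|)$ for $a\ge1$. Hence $\|\phi_1^{(A)}\|\ge(1-C\delta)(g\lambda)^A$, so that $R\le\beta'(1+C\delta)$. Since $\hat K_{11}\le1$,
\begin{equation}\label{eq:dnnS}
\mathcal S(y)\le AI(\lambda)+\tfrac12\beta'(1+C\delta)+C_\delta+o(1).
\end{equation}

Next, let $s_a$ be the operator norm of $G^{(a)}$ on the two-dimensional space of Section~\ref{sec:aux} that contains $\phi_1^{(a-1)}$ and $\phi_*^{(a-1)}$. These norms are independent. A net of $n^2$ points on the unit circle contains a point $e$ with $I(s_a)\le(1+Cn^{-2})I(s_e)+Cn^{-2}$. By \eqref{eq:chi}, $\E e^{(n-1)I(s_a)}\le n^C$. Therefore $(1-n^{-1})\sum_aI(s_a)$ is a cost. By Lemma~\ref{lem:transfer}, with posterior probability tending to one, $\sum_aI(s_a)+R/2$ is bounded by the right side of \eqref{eq:dnnS}.

Put $J=\sqrt{nR}\,\prod_a(gs_a)/|y|$. By \eqref{eq:convex} and the inequality $R\ge\beta'+\beta'\ln(R/\beta')$,
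\[
\sum_aI(s_a)+\tfrac12R\ge AI(\lambda)+\tfrac12\beta'+\beta'\ln J .
\]
Choose $g$ so small that $C_\delta\le\delta\beta$. Then $J\le1+C\delta$. By \eqref{eq:readout} and the Lipschitz property of $\phi$,
\[
1\le J\|\phi_1^{(0)}\|,\qquad|\bar y_*-y|\le J\,|y|\,\|\phi_*^{(0)}-\phi_1^{(0)}\| .
\]
The identity $\tanh z-\tanh(z/2)=\tanh(z/2)/\cosh z$ gives
\[
\|\phi_*^{(0)}-\phi_1^{(0)}\|^2\le1-\|\phi_1^{(0)}\|^2\le C\delta .
\]
Hence $|\bar y_*/y-1|\le C\sqrt\delta$. Finally, $\sum_aI(s_a)\le AI(\lambda)+O(1)$ and \eqref{eq:convex} give $\hat K_{**}\le\prod_a(gs_a)^2=O((g\lambda)^{2A})\to0$. Taking $\delta$ small proves the second claim.\qed

\begin{thebibliography}{99}

\bibitem{Bengio94} Bengio Y, Simard P and Frasconi P 1994 Learning long-term dependencies with gradient descent is difficult \emph{IEEE Trans. Neural Netw.} \textbf{5} 157

\bibitem{Neal96} Neal R M 1996 \emph{Bayesian Learning for Neural Networks} (Springer)

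\bibitem{Lee18} Lee J, Bahri Y, Novak R, Schoenholz S S, Pennington J and Sohl-Dickstein J 2018 Deep neural networks as Gaussian processes \emph{ICLR}

\bibitem{Yang19} Yang G 2019 Wide feedforward or recurrent neural networks of any architecture are Gaussian processes \emph{NeurIPS}

\bibitem{Segadlo22} Segadlo K, Epping B, van Meegen A, Dahmen D, Kr\"amer M and Helias M 2022 Unified field theoretical approach to deep and recurrent neuronal networks \emph{J. Stat. Mech.} 103401 (arXiv:2112.05589)

\bibitem{Agazzi26} Agazzi A, Mosig Garc\'ia E and Trevisan D 2026 Quantitative Gaussian-process limits of tensor programs arXiv:2607.06290

\bibitem{Seleznova26} Seleznova M 2026 How long does infinite width last? Signal propagation in long-range linear recurrences arXiv:2605.05113

\bibitem{Bauer26} Bauer J P, Fischer K, Helias M and Palmigiano A 2026 A unified theory of feature learning in RNNs and DNNs arXiv:2602.15593

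\bibitem{Diaz26} Diaz-Ortiz M Jr, Keup C, Rotondo P and Ingrosso A 2026 How recurrent networks learn from many patterns: a forward--backward dynamical mean-field theory arXiv:2612.24853

\bibitem{Schuessler20} Schuessler F, Mastrogiuseppe F, Dubreuil A, Ostojic S and Barak O 2020 The interplay between randomness and structure during learning in RNNs \emph{NeurIPS}

\bibitem{Fischer24} Fischer K et al.\ 2024 Critical feature learning in deep neural networks arXiv:2405.10761

\bibitem{Bassetti24} Bassetti F, Gherardi M, Ingrosso A, Pastore M and Rotondo P 2024 Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers arXiv:2406.03260

\bibitem{Papa26} Papagiannouli K, Trevisan D and Zitto G P 2026 Beyond NNGP: large deviations and feature learning in Bayesian neural networks arXiv:2602.22925

\bibitem{Hanin23} Hanin B and Zlokapa A 2023 Bayesian interpolation with deep linear networks \emph{Proc. Natl Acad. Sci. USA} \textbf{120} e2301345120

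\bibitem{Hanin26} Hanin B and Jiang T 2026 Bayesian inference with shaped deep non-linear MLPs arXiv:2605.30860

\bibitem{Schoenholz17} Schoenholz S S, Gilmer J, Ganguli S and Sohl-Dickstein J 2017 Deep information propagation \emph{ICLR}

\bibitem{Bolthausen14} Bolthausen E 2014 An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model \emph{Commun. Math. Phys.} \textbf{325} 333

\bibitem{Ledoux01} Ledoux M 2001 \emph{The Concentration of Measure Phenomenon} (American Mathematical Society)

\bibitem{EKS94} Edelman A, Kostlan E and Shub M 1994 How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.} \textbf{7} 247

\bibitem{BaiYin86} Bai Z D and Yin Y Q 1986 Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang \emph{Probab. Theory Relat. Fields} \textbf{73} 555

\bibitem{BCG22} Bordenave C, Chafa\"i D and Garc\'ia-Zelada D 2022 Convergence of the spectral radius of a random matrix through its characteristic polynomial \emph{Probab. Theory Relat. Fields} \textbf{182} 1163

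\end{thebibliography}

\end{document}
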